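# Threshold events determine a nonlinear diffusion with independent noise and its causal structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a system of continuous variables is seen only through alarm events, which record when each variable goes above one fixed threshold and when it comes back. The alarm of a cause may then follow the alarm of its effect, or not occur at all. We prove that the events nevertheless determine the causal structure and the mechanisms. The system is assumed to be a stationary diffusion whose drift is smooth and satisfies a moment condition. Every variable has an alarm and its own independent noise, with a level that depends on that variable alone. The law of the events then determines the dynamics on the whole state space, up to an increasing change of scale of each variable. The graph may contain cycles, and no faithfulness, reversibility, analyticity or parametric form is needed. Under linear growth and Gaussian tails, the result still holds when all alarms shorter than an arbitrary fixed duration are suppressed. This gives a consistent procedure for learning the graph from one event sequence, within a known compact class of stable drifts.

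## 1 Introduction

The problem is the following. A system has $d$ real variables, whose values are never recorded. Each variable has a threshold, and the data is a sequence of timestamped events of $2d$ types: "alarm $i$ is raised" and "alarm $i$ is cleared". We ask whether such data determines (1) which variables directly influence which others and (2) the mechanisms by which they do so.

The question comes from Lemeire, Meganck, Zimmermann and Dhollander [1], who learn a cyclic causal structure from the delays between events. They point out that an event may merely signal that a variable has passed a threshold. Causation then acts between the underlying mechanisms, and the events of cause and effect can appear in the wrong order. They set this case aside by assuming that cause events come first. Their learning algorithm also assumes faithfulness.

We treat the case that was set aside. The difficulty is that an alarm says nothing about how far a variable is from its threshold. The unknown mechanisms are $d$ functions of $d$ real arguments, while the observed process has only $2^d$ states and is in general not Markov.

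We show that for stationary diffusions with independent noise, as specified in Section 2, only the scale of each variable is lost. Once the noise is normalized, two admissible drifts that give the same law of the events are equal everywhere (Theorem 1).

The proof works with episodes, that is, timed patterns of alarm states. Rapid crossings pin chosen variables at their thresholds. We continue the probabilities of such episodes to complex time intervals, chosen so that all large oscillating terms cancel along a right triangle in state space. What remains are integrals of the mechanisms around that triangle. Together with a one-dimensional problem on each coordinate axis, these integrals determine the drift.

Section 2 defines the model and discusses earlier work. Section 3 develops the episodes that we need, and Section 4 proves the main theorem. Section 5 treats logs from which short alarms have been removed. Section 6 gives a learning procedure, and Section 7 discusses limitations.

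## 2 Threshold Event Model

We make the following assumptions.

(a) The variables $Y_1,\dots,Y_d$ take values in open intervals and satisfy
$$dY_i=f_i(Y)\,dt+\sigma_i(Y_i)\,dW_i ,$$
with $f_i$ and $\sigma_i>0$ smooth ($C^\infty$).

(b) The Brownian motions $W_i$ are independent, and every variable has an alarm. This is our form of causal sufficiency, which is also assumed in [1].

(c) Alarm $i$ is on when $Y_i>c_i$.

(d) The system is stationary.

The $f_i$, $\sigma_i$ and $c_i$ are all unknown. For $j\ne i$, the causal graph has an edge $j\to i$ if $f_i$ depends on $y_j$. This is the usual causal reading of such equations [2].

An increasing change of scale of a variable and its threshold leaves the events unchanged. We remove this freedom by putting $X_i=\int_{c_i}^{Y_i}du/\sigma_i(u)$, and we assume that this map is onto $\mathbb R$. By Itô's formula,
$$dX=b(X)\,dt+dW,\qquad b_i=f_i/\sigma_i-\sigma_i'/2. \tag{1}$$
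All thresholds are now at $0$, and $j\to i$ is an edge exactly when $\partial_jb_i\not\equiv0$. The observed process is
$$S(t)=\big(\mathbf 1\{X_i(t)>0\}\big)_{i\le d}.$$

**Definition 1.** A smooth drift $b:\mathbb R^d\to\mathbb R^d$ is *admissible* if (1) does not explode from any starting point and has a stationary law $\mu$ with $\int|b|^d\,d\mu<\infty$. It is *regular* if, in addition, $|b(x)|\le C_0(1+|x|)$ and $\int e^{\gamma_0|x|^2}d\mu<\infty$ for some $C_0,\gamma_0>0$.

For example, a stable linear drift plus any bounded smooth nonlinearity is regular.

We use some standard facts about (1). The transition density $p_t(x,y)$ is positive and continuous. The law $\mu$ is unique and has a positive continuous density. On a finite time interval, the law of $X$ is equivalent to that of Brownian motion with the same initial law. In particular, alarms can be raised in any order, whatever the graph.

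A diffusion crosses a threshold infinitely often in a short time, so ideal alarms chatter. We first study the full record $S$. In Section 5 we pass to a log with finitely many events in every bounded interval.

### 2.1 Related work

Causal Event Models [1], local independence graphs [3], Hawkes networks with latent components [4] and models for events with a duration [5] describe influence between events. Here the events are measurements and have no influence.

Results on identifying a multivariate drift generally use the values of the variables. Guan et al. [6] use snapshots of a linear system. Schwank and Drton [7, 8] use the stationary density, with a given graph from a restricted class. Albeverio and Marinelli [9] recover a gradient drift inside a region from transition probabilities between points outside it.

For thresholded data, two cases are classical. For Gaussian processes, correlations can be recovered from signs [10], and Granger causality has been studied on this basis [11]. For $d=1$, Krein's theory recovers a diffusion from the lengths of its excursions [12], so that case of Theorem 1 is essentially known. Hasan et al. [13] fit latent diffusions to point processes through their excursions. We know of no earlier uniqueness theorem for a general nonlinear drift of several interacting variables observed through one threshold each.

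Our proof borrows several ideas. The cancellation of large imaginary exponents is modelled on the complex geometrical optics of Sylvester and Uhlmann [14]. Recovering first a curl and then a potential is the usual order for magnetic Schrödinger operators [15]. Confinement by frequent pinning appears in [16]. The formal expansion in Lemma 2 is the classical one of Hadamard, and Lemma 7 is a moment argument of the kind used for the Radon transform [17]. On the axes we apply Simon's local Borg–Marchenko theorem [18].

## 3 Episodes at the thresholds

Throughout Sections 3 and 4, $b$ and $\tilde b$ are admissible drifts whose stationary processes $S$ have the same finite-dimensional distributions. A tilde marks objects that belong to $\tilde b$.

### 3.1 Starting at the thresholds

**Lemma 1.** *When both systems are started at $X(0)=0$, the processes $(S(t))_{t>0}$ have the same finite-dimensional distributions.*

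*Proof.* In either stationary system, let $\mathcal E_\varepsilon$ be the event that all alarms are off at time $0$ and all are on at time $\varepsilon$. For small $\varepsilon$, it occurs whenever
$$X(0)\in(-\sqrt\varepsilon,0)^d,\qquad W(\varepsilon)\in(2\sqrt\varepsilon,3\sqrt\varepsilon)^d,\qquad \sup_{t\le\varepsilon}|W(t)|\le1,$$
because the drift then contributes $O(\varepsilon)$. Hence $P(\mathcal E_\varepsilon)\ge c\,\varepsilon^{d/2}$ for some $c>0$.

On $\mathcal E_\varepsilon$ we have $|X(\varepsilon)|\le|X(\varepsilon)-X(0)|$. For fixed $r>0$, the inequalities of Markov and Jensen give
$$P(|X(\varepsilon)-X(0)|>r)\le P(|W(\varepsilon)|>r/2)+(2\varepsilon/r)^d\int|b|^d\,d\mu=O(\varepsilon^d).$$
So the law of $X(\varepsilon)$ given $\mathcal E_\varepsilon$ tends to the point mass at $0$.

For $t_k>0$, the function $x\mapsto P_x(S(t_k)=s_k,\ k\le n)$ is continuous, since solutions depend continuously on $x$ in probability and $X(t_k)$ has a density. By the Markov property, its value at $0$ is the limit of $P(S(\varepsilon+t_k)=s_k,\ k\le n\mid\mathcal E_\varepsilon)$. These conditional probabilities are the same in both systems. ∎

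### 3.2 Complex time intervals

Write $L=\frac12\Delta+b\cdot\nabla$ and
$$V=\tfrac12\big(|b|^2+\operatorname{div}b\big),\qquad \ell(x,y)=\int_0^1b(x+\theta(y-x))\cdot(y-x)\,d\theta .$$
For a function $q$, let $\bar q(x,y)$ be its mean over the segment from $x$ to $y$. Put $u=x-y$ and $A(x,y)=b(x)+\nabla_x\ell(x,y)$. Since $b_i(x)=\int_0^1\partial_\theta[\theta\, b_i(y+\theta u)]\,d\theta$, we have
$$A_i(x,y)=\int_0^1\theta\sum_ju_j\,(\partial_jb_i-\partial_ib_j)(y+\theta u)\,d\theta . \tag{2}$$
Thus $A$ depends only on the curl of $b$, and $u\cdot A=0$.

We describe a time interval by its reciprocal $\lambda$, and define
$$K_\lambda(x,y)=(2\pi/\lambda)^{d/2}p_{1/\lambda}(x,y),\qquad E_\lambda(u)=e^{-\operatorname{Re}\lambda\,|u|^2/4}+|\lambda|^{-d}e^{-|u|}.$$
For $\operatorname{Re}\lambda>1$ and every $j$-dimensional subspace $F$,
$$E_\lambda(u)\le Ce^{-|u|},\qquad \sup_x\int_FE_\lambda(x-y)\,dy\le C(\operatorname{Re}\lambda)^{-j/2}. \tag{3}$$

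**Lemma 2.** *For a smooth drift with compact support, $K_\lambda(x,y)$ extends holomorphically to $\operatorname{Re}\lambda>1$ and is continuous in $(x,y)$. Uniformly in $\lambda,x,y$,*
$$K_\lambda(x,y)=e^{-\lambda|u|^2/2+\ell(x,y)}\Big(1+\frac{\alpha(x,y)}{\lambda}\Big)+O\big(|\lambda|^{-2}E_\lambda(u)\big). \tag{4}$$
*Here $\alpha=\omega-\bar V$, where $\omega$ depends only on the curl of the drift and $|\omega|\le C(|u|+|u|^2)$. In particular, $|K_\lambda(x,y)|\le CE_\lambda(u)$.*

*Proof.* Let $z=1/\lambda$ and $g_z(u)=(2\pi z)^{-d/2}e^{-|u|^2/(2z)}$. All derivatives act on $x$. Define $\alpha_0=1$ and
$$\alpha_j(x,y)=\int_0^1\theta^{j-1}\big[e^{-\ell}L(e^\ell\alpha_{j-1})\big](y+\theta u,y)\,d\theta .$$
Because the drift has compact support, $\ell$ is bounded. Each derivative of $\ell$ and of $\alpha_j$ is bounded by a polynomial in $|u|$.

We have $(j+u\cdot\nabla)\alpha_j=e^{-\ell}L(e^\ell\alpha_{j-1})$. Also, for any smooth $a(z,x)$,
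$$(\partial_z-L)(g_za)=g_z\big[\partial_za+z^{-1}u\cdot(\nabla+b)a-La\big].$$
Since $u\cdot A=0$, the function $p^N_z=g_ze^\ell\sum_{j\le N}z^j\alpha_j$ satisfies
$$(\partial_z-L)p^N_z=-\rho_z,\qquad \rho_z=z^Ng_z\,L(e^\ell\alpha_N).$$
Fix an integer $m>d/2$ and take $N=m+d+1$. For real $z>0$, Duhamel's formula gives
$$p_z(\cdot,y)=p_z^N(\cdot,y)+z\int_0^1e^{(1-\theta)zL}\rho_{\theta z}(\cdot,y)\,d\theta. \tag{5}$$
The operator $L$ is a first-order perturbation of $\frac12\Delta$. It therefore generates a semigroup on the Sobolev space $H^m$ that is holomorphic for $\operatorname{Re}z>0$, and (5) defines the extension.

For $|v|\le1$, the operator $L_v=e^{v\cdot x}Le^{-v\cdot x}$ is again $\frac12\Delta$ plus lower-order terms, whose coefficients have bounded derivatives of all orders. For $w(\theta)=e^{\theta zL_v}w(0)$, in $H^m$ norms,
$$\frac{d}{d\theta}\|w\|^2\le-\operatorname{Re}z\,\|\nabla w\|^2+C|z|\,(\|\nabla w\|+\|w\|)\,\|w\|\le C\Big(\frac{|z|^2}{\operatorname{Re}z}+|z|\Big)\|w\|^2 .$$
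Now $|z|^2/\operatorname{Re}z=1/\operatorname{Re}\lambda<1$ and $|z|<1$. Hence $\|e^{\theta zL_v}\|\le C$ for $0\le\theta\le1$.

Moreover, $\operatorname{Re}(1/(\theta z))>1$, so
$$\|e^{v\cdot(x-y)}\rho_{\theta z}\|_{H^m}\le C|z|^{N-m-d/2}.$$
Apply the Sobolev embedding, and for given $x,y$ choose a unit vector $v$ with $v\cdot u=|u|$. The last term of (5), multiplied by $(2\pi z)^{d/2}$, is then at most $C|z|^{d+2}e^{-|u|}$. It is continuous in $(x,y)$, since $\rho_{\theta z}(\cdot,y)$ depends continuously on $y$ in $H^m$. The terms with $2\le j\le N$ contribute at most $C|z|^2e^{-\operatorname{Re}\lambda|u|^2/4}$. This proves (4) with $\alpha=\alpha_1$.

Finally,
$$e^{-\ell}Le^\ell=\tfrac12\big(\operatorname{div}A+|A|^2\big)-V.$$
By (2) and the antisymmetry of the curl, both $A$ and $\operatorname{div}A$ are $O(|u|)$. This gives the stated form of $\alpha$. ∎

### 3.3 Negligible differences

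Admissible drifts do not have compact support. We therefore fix $R>0$ and replace $b,\tilde b$ by smooth, compactly supported fields that agree with them on the ball of radius $R$. We call this a *truncation at $R$*. Any choice of the two fields is allowed, and constants may depend on it. Put
$$M=R^2/(8d).$$
Truncation destroys the exact equality of episode probabilities. The next notion describes what is left of it.

**Definition 2.** A holomorphic function $f$ on $\operatorname{Re}\zeta>0$ is *negligible* if it is polynomially bounded and, for some $k$, $f(\zeta)=O(\zeta^ke^{-M\zeta})$ as $\zeta\to+\infty$ along the real axis.

**Lemma 3.**

*(a) If $f$ is negligible and $|f(\zeta)|\le C|1+\zeta|^m$, then $|f(\zeta)|\le C|1+\zeta|^me^{-M\operatorname{Re}\zeta}$ with the same $C$ and $m$. Hence a pointwise limit of negligible functions with a common polynomial bound is negligible.*

*(b) Let $f(\eta,\zeta)$ be bounded and holomorphic for $\operatorname{Re}\eta_1,\dots,\operatorname{Re}\eta_n>1$ and $\operatorname{Re}\zeta>0$. If $f(\eta,\cdot)$ is negligible for all real $\eta$, then it is negligible for all $\eta$.*

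*(c) If $\nu$ is a finite complex measure on $[0,\infty)$ with a negligible Laplace transform, then $\nu$ vanishes on $[0,M)$.*

*Proof.* (a) Let $F=f/(1+\zeta)^m$, $0<M'<M$ and $\varepsilon>0$. The function $e^{M'\zeta}F(\zeta+\varepsilon)$ has exponential type, is bounded on the positive real axis, and is bounded by $C$ on the imaginary axis. The Phragmén–Lindelöf principle in each quadrant shows that it is bounded. The same principle in the half-plane bounds it by $C$. Let $\varepsilon\to0$ and $M'\to M$. The statement on limits follows from Vitali's theorem.

(b) For bounded $f$, put
$$\check f(s)=\frac1{2\pi \mathrm i}\int_{\operatorname{Re}\zeta=\sigma}\frac{e^{s\zeta}f(\zeta)}{(1+\zeta)^2}\,d\zeta .$$
This does not depend on $\sigma>0$, is bounded in $s$, and has Laplace transform $f/(1+\zeta)^2$. If $f$ is negligible, then (a) and $\sigma\to\infty$ give $\check f(s)=0$ for $s<M$. The converse is immediate. For each $s<M$, the function $\check f(\eta,s)$ is holomorphic in $\eta$ and vanishes for real $\eta$. It therefore vanishes identically.

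(c) For the Laplace transform $f$ of $\nu$, we have $\nu=(1+d/ds)^2\check f$ as distributions on $\mathbb R$, and $\check f$ vanishes on $(-\infty,M)$. ∎

### 3.4 Pinned episodes

A *cell* is a product of $d$ sets, each equal to $\{0\}$, $(0,\infty)$, $(-\infty,0)$ or $\mathbb R$. A factor $\{0\}$ pins a variable at its threshold. Each cell carries Lebesgue measure of its own dimension, with unit mass for the origin. For cells $C_1,\dots,C_n$ and a truncated drift, define
$$\Phi(\lambda_1,\dots,\lambda_n)=\int_{C_1\times\dots\times C_n}\prod_{k=1}^nK_{\lambda_k}(x_{k-1},x_k)\,dx_1\cdots dx_n,\qquad x_0=0.$$
By Lemma 2 and (3), this function is bounded and holomorphic for $\operatorname{Re}\lambda_k>1$.

**Lemma 4.** *Let $\operatorname{Re}\eta_k>1$ and $a_k>0$, with $\sum_k1/a_k<1$. For any cells, the function $\zeta\mapsto(\Phi-\tilde\Phi)(\eta+\zeta a)$ is negligible.*

*Proof.* We use induction on the number of cells that are not open.

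Suppose that all cells are open and that $\eta,\zeta$ are real. Up to the bounded factor $\prod_k(2\pi/\lambda_k)^{d/2}$, the value $\Phi$ is the probability of a pattern of alarm states for the truncated system started at $0$. The pattern has total length $\sum_k1/\lambda_k<1/\zeta$.

The truncated and original systems agree until they leave the ball of radius $R$. For large $\zeta$, leaving it before time $1/\zeta$ requires $\sup_{t\le1/\zeta}|W(t)|\ge R/2$. This has probability at most $2d\,e^{-M\zeta}$. Lemma 1 now gives the claim for real $\eta$, and Lemma 3(b) gives it for all $\eta$.

Next suppose that $C_k$ pins the coordinates in a set $J\neq\emptyset$. Replace its factors $\{0\}$ by $(-\infty,0)$ to obtain an open cell $C^-$, and by $(0,\infty)$ to obtain an open cell $C^+$. Replace $C_k$ by $C^-$ followed by $C^+$. Give the new step the parameter $\lambda=N+a'\zeta$, with $N>1$ and $a'$ so large that $1/a'+\sum_k1/a_k<1$. The induction hypothesis applies to the new integral
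$$\Phi_N=\int_{C^-}\int_{C^+}f(x)K_\lambda(x,y)g(y)\,dy\,dx .$$
Here $f$ and $g$ collect the earlier and later steps. They are continuous, with $|f(x)|\le Ce^{-|x|/2}$ and $|g|\le C$ uniformly in $\zeta$, and $\Phi=\int_{C_k}fg$.

Multiply by $N^{(d+|J|)/2}$ and substitute $y=x+\xi/\sqrt N$ and $x_J=-w/\sqrt N$. The Jacobian cancels the factor, and the constraints become $0<w_j<\xi_j$ for $j\in J$. The part $O(|\lambda|^{-d-2}e^{-|x-y|})$ of the error in (4) contributes $O(N^{-2})$. The rest of the integrand is dominated, uniformly in $N$ and $\zeta$, by the integrable function
$$Ce^{-|x_{J^c}|/2}\,e^{-|\xi|^2/4}\,\mathbf 1\{0<w_j<\xi_j,\ j\in J\}.$$
Since $K_\lambda(x,y)\to e^{-|\xi|^2/2}$ and $\int_0^\infty se^{-s^2/2}ds=1$, we obtain
$$N^{(d+|J|)/2}\,\Phi_N\longrightarrow(2\pi)^{(d-|J|)/2}\,\Phi ,$$
with a bound that is uniform in $N$ and $\zeta$. Lemma 3(a) completes the induction. ∎

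## 4 The events determine the mechanisms

### 4.1 Episodes along an axis

We use the following result of Simon [18, Theorem 1.2 and Corollary 4.2], stated for the case that we need. Let $Q$ be a real, continuous, compactly supported function on $[0,\infty)$. For large $\kappa$, let $\psi$ be the decaying solution of $-\psi''+Q\psi=-\kappa^2\psi$ with $\psi(0)=1$, and put $m(\kappa)=-\psi'(0)$. Then $m(\kappa)=\kappa+o(1)$. If two such potentials satisfy $m(\kappa)-\tilde m(\kappa)=O(e^{-2\kappa a'})$ as $\kappa\to\infty$ for every $a'<a$, then they agree on $(0,a)$.

**Lemma 5.** *$V=\tilde V$ on every coordinate axis.*

*Proof.* Truncate at $R$. Let $e$ be a coordinate vector and put $v(s)=V(se)$. Let $k_t(s,s')$ be the kernel of $\exp(t(\frac12\partial_s^2-v))$ on $\mathbb R$, and put
$$U_\pm(t,t')=\int_{\pm s>0}k_t(0,s)\,k_{t'}(s,0)\,ds .$$
We approximate $U_\pm$ by pinning all the other variables many times.

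*Step 1: a bound independent of the number of pins.* Let $T_\lambda$ be the operator on $L^2(\mathbb R)$ with kernel
$$T_\lambda(s,s')=(\lambda/2\pi)^{1/2}K_\lambda(se,s'e)\,e^{-\ell(se,s'e)} .$$
Let $G_\lambda=\exp(\partial_s^2/(2\lambda))$, which is a contraction. By (4), the kernel of $T_\lambda-G_\lambda$ is at most $C|\lambda|^{-1/2}E_\lambda(s-s')$. Its rows and columns thus have bounded $L^2$ norms. Schur's test and (3) give
$$\|T_\lambda-G_\lambda\|\le C/\operatorname{Re}\lambda .$$

Take $\lambda=2n(1+\zeta)$. Then $\|T_\lambda^j\|\le(1+C/n)^n\le C'$ for $j\le n$. For $j\ge1$,
$$\|G_\lambda^j(\cdot,0)\|_2=\big(4\pi\operatorname{Re}(j/\lambda)\big)^{-1/4}\le C(n/j)^{1/4}|1+\zeta|^{1/2}.$$
We insert these bounds in the identity
$$T^m_\lambda-G^m_\lambda=\sum_{j=0}^{m-1}T_\lambda^{m-1-j}(T_\lambda-G_\lambda)G_\lambda^j, \tag{6}$$
using the column bound for the term $j=0$. This gives
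$$\|T^m_\lambda(\cdot,0)\|_2\le C(n/m)^{1/4}|1+\zeta|^{1/2},\qquad 1\le m\le n .$$
The same argument applies to the transposed kernel.

Fix $0<\theta<1$, and let $n\ge1/\theta$ and $m=\lfloor\theta n\rfloor$. Let $C_m$ be the half-axis $\{se:\pm s>0\}$, let $C_n$ be the origin, and let all other cells be the axis $\mathbb Re$. The terms $\ell$ sum to zero along a closed polygon inside a line. Therefore
$$F_n(\zeta):=(\lambda/2\pi)^{n/2}\,\Phi(\lambda,\dots,\lambda)=\int_{\pm s>0}T_\lambda^m(0,s)\,T_\lambda^{n-m}(s,0)\,ds .$$
By Lemma 4, $F_n-\tilde F_n$ is negligible. The Cauchy–Schwarz inequality and Lemma 3(a) give
$$|F_n(\zeta)-\tilde F_n(\zeta)|\le C\,(\theta(1-\theta))^{-1/4}\,|1+\zeta|\,e^{-M\operatorname{Re}\zeta}, \tag{7}$$
with $C$ independent of $n$ and $\theta$.

*Step 2: the limit.* Fix a real $\zeta>0$, and put $z=1/\lambda$ and $t=nz=1/(2+2\zeta)$. With $g_z$ the one-dimensional Gaussian kernel, the Feynman–Kac formula gives
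$$k_z(s,s')=g_z(s-s')\big(1-zv(s)+O(z|s-s'|+z^{3/2})\big).$$
By Lemma 2, $\alpha(se,s'e)=-v(s)+O(|s-s'|+|s-s'|^2)$. Hence $|T_\lambda-k_z|\le CzE_\lambda$ as kernels. This difference has operator norm $O(z^{3/2})$, and its rows and columns have $L^2$ norm $O(z)$.

Use (6) with $k_z$ in place of $G_\lambda$. Since $\|k_{jz}(\cdot,0)\|_2\le C(jz)^{-1/4}$, we obtain
$$\|T^m_\lambda(\cdot,0)-k_{mz}(\cdot,0)\|_2=O(n^{-1/2})$$
uniformly in $1\le m\le n$, and likewise for the transpose. So $F_n(\zeta)\to U_\pm(\theta t,(1-\theta)t)$. By (7), for $0<t<\frac12$,
$$|U_\pm-\tilde U_\pm|(\theta t,(1-\theta)t)\le C\,(\theta(1-\theta))^{-1/4}\,t^{-1}e^{-M/(2t)}.$$
For $t\ge\frac12$, the Cauchy–Schwarz inequality bounds the left side by $C(\theta(1-\theta))^{-1/4}e^{Ct}$. Define
$$I_\pm(\kappa)=\int_0^\infty\!\!\int_0^\infty e^{-\kappa^2(t+t')/2}\,U_\pm(t,t')\,dt\,dt' .$$
Since $\kappa^2t/2+M/(2t)\ge\kappa\sqrt M$, the two bounds give
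$$I_\pm(\kappa)-\tilde I_\pm(\kappa)=O(e^{-\kappa\sqrt M}). \tag{8}$$

*Step 3: inversion.* Let $\psi_\pm$ solve $-\psi''+2v\psi=-\kappa^2\psi$, decay at $\pm\infty$, and equal $1$ at $0$. Put
$$m_\pm=\mp\psi_\pm'(0),\qquad r=2/(m_++m_-).$$
The resolvent kernel $\int_0^\infty e^{-\kappa^2t/2}k_t(0,s)\,dt$ equals $r\psi_\pm(s)$ for $\pm s>0$. Thus $I_\pm=r^2\int_{\pm s>0}\psi_\pm^2$. Green's identity gives $dm_\pm/d\kappa=2\kappa\int_{\pm s>0}\psi_\pm^2$, and so
$$\frac{dr}{d\kappa}=-\kappa(I_++I_-),\qquad \frac{dm_\pm}{d\kappa}=\frac{2\kappa I_\pm}{r^2}.$$
We have $r\sim1/\kappa$ and $m_\pm-\tilde m_\pm\to0$. Integrate the differences of these equations from $\kappa$ to $\infty$, using (8). First $r-\tilde r$, and then $m_\pm-\tilde m_\pm$, is $O(\kappa^Ce^{-\kappa\sqrt M})$. Simon's theorem on each half-line gives $v(s)=\tilde v(s)$ for $|s|<\sqrt M/2$. These points lie inside the ball of radius $R$. Let $R\to\infty$. ∎

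### 4.2 Episodes around a right triangle

Let $d\ge2$. Call $(x,y)$ a *right pair* if, for some $j$, the point $y$ is a nonzero multiple of the coordinate vector $e_j$, while $x_j=0$ and all other coordinates of $x$ are nonzero. Put
$$\beta=\tilde b-b,\qquad q=\tilde V-V.$$

**Lemma 6.** *For every right pair $(x,y)$ the following hold.*

*(a) The line integral of $\beta$ around the triangle with vertices $0,x,y$ is zero.*

*(b) If $\beta$ is a gradient, then $\bar q(x,y)=\bar q(0,x)+\bar q(0,y)$.*

*Proof.* We may take $j=d$. Let $O$ be an open orthant of the hyperplane $\{x_d=0\}$, and let $\Lambda$ be an open half of the $d$th axis. Truncate at $R$ and use the $d+2$ cells
$$F_1,\ \dots,\ F_{d-1},\ O,\ \Lambda,\ \{0\},\qquad F_k=\mathbb R^k\times\{0\}^{d-k}.$$
The first $d-1$ steps will supply weights that separate the points of $O$. The last three steps run around the triangle.

Fix $\tau_1,\dots,\tau_d>0$ and $a=d+3$. For small $h>0$, let $\lambda_k=\eta_k+a\zeta$, where
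$$\eta_k=\frac1{h^2\tau_k}\ \ (k<d),\qquad \eta_d=2+\frac{\mathrm i}h,\qquad \eta_{d+1}=2-\frac{\mathrm i}h,\qquad \eta_{d+2}=2+\tau_d+\frac{\mathrm i}h .$$
By Lemma 4, $\Phi-\tilde\Phi$ is negligible for each $h$.

For $k<d$ we have $|\lambda_k|^{-1}\le Ch^2$. For $k\ge d$ we have $1/h\le|\lambda_k|+C|1+\zeta|$ and $|\lambda_k|\ge1$. So in all cases
$$|\lambda_k|^{-1}\le Ch\,|1+\zeta| . \tag{9}$$

Write the successive vertices as $h\xi_1,\dots,h\xi_{d-1},x,y,0$, and put $\xi_0=0$ and $D=d(d-1)/2$. Let $\ell_k$ and $\alpha_{(k)}$ be the values of $\ell$ and $\alpha$ on the $k$th step. Multiply out (4), and bound the error terms by (3) and (9). The result is
$$h^{-D}\Phi=\int\Gamma_h\,e^{\sum_k\ell_k}\Big(1+\sum_k\frac{\alpha_{(k)}}{\lambda_k}\Big)\,d\xi\,dx\,dy+O\big(h^2|1+\zeta|^2\big), \tag{10}$$
where $\Gamma_h$ is the product of the Gaussian factors. By the same bounds, the terms containing $\alpha_{(k)}$ contribute $O(h|1+\zeta|)$.

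Since $x\perp y$, we have $|x-y|^2=|x|^2+|y|^2=|p|^2$, where $p=x+y$. The terms of order $1/h$ in the exponent therefore cancel exactly, and
$$\begin{aligned}\Gamma_h=\exp\Big(&-\tfrac12\sum_{k<d}(\tau_k^{-1}+h^2a\zeta)\,|\xi_k-\xi_{k-1}|^2-(2+a\zeta)|p|^2-\tfrac12\tau_d|y|^2\\&+h\lambda_d\,x\cdot\xi_{d-1}-\tfrac12h^2\lambda_d\,|\xi_{d-1}|^2\Big).\end{aligned}$$
As $h\to0$, we have $h\lambda_d\to\mathrm i$. Bounding the Gaussian factors one at a time gives, uniformly in $h$ and $\zeta$,
$$|\Gamma_h|\le\exp\Big(-\sum_{k<d}\frac{|\xi_k-\xi_{k-1}|^2}{2\tau_k}-|p|^2\Big).$$
So dominated convergence applies. In the limit we integrate over the increments $\xi_k-\xi_{k-1}\in F_k$ and obtain
$$h^{-D}\Phi\longrightarrow c_\tau\int_{O\times\Lambda}e^{-(2+a\zeta)|p|^2}\,e^{-\frac12\sum_k\varrho_kp_k^2}\,H(x,y)\,dx\,dy. \tag{11}$$
Here $c_\tau>0$, $\varrho_k=\tau_k+\dots+\tau_{d-1}$ for $k<d$, $\varrho_d=\tau_d$, and
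$$H(x,y)=\exp\big(\ell(0,x)+\ell(x,y)+\ell(y,0)\big).$$

We use the following observation twice. Suppose that the integral in (11), with a bounded continuous function $Z$ in place of $H$, is negligible for all $\tau$. Then $Z=0$ where $a|p|^2<M$. Indeed, Lemma 3(c) gives
$$\int_{(O\times\Lambda)\cap\{a|p|^2<M\}}e^{-2|p|^2}\,e^{-\frac12\sum_k\varrho_kp_k^2}\,Z\,dp=0 .$$
This holds for an open set of $\varrho$, and hence for all $\varrho$ by analyticity. So $e^{-2|p|^2}Z$ is orthogonal on this region to all polynomials in $p_1^2,\dots,p_d^2$. These polynomials separate the points of a closed orthant, and the Stone–Weierstrass theorem gives $Z=0$.

(a) The functions $h^{-D}(\Phi-\tilde\Phi)$ have a common polynomial bound. By Lemma 3(a), their limit is negligible. The observation gives $H=\tilde H$ for $a|p|^2<M$. These triangles lie in the ball of radius $R$, and $R$ is arbitrary.

(b) Write $\beta=\nabla\varphi$. Choose the truncation of $\tilde b$ to be the truncation of $b$ plus $\nabla(\chi\varphi)$, where $\chi$ is a smooth cutoff equal to $1$ near the ball. The two truncations have the same curl. They therefore have the same $\omega$, and the same sum $\sum_k\ell_k$ on every closed polygon. Thus $\alpha-\tilde\alpha=\bar q$, with $q$ formed from the truncations, and (10) gives
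$$h^{-D-1}(\Phi-\tilde\Phi)=\int\Gamma_h\,e^{\sum_k\ell_k}\sum_k\frac{\bar q_k}{h\lambda_k}\,d\xi\,dx\,dy+O\big(h|1+\zeta|^2\big).$$
Here $\bar q_k$ is the mean of $q$ on the $k$th step. By (9), these negligible functions have a common polynomial bound. The factors $1/(h\lambda_k)$ tend to $0$ for $k<d$, and to $-\mathrm i,\ \mathrm i,\ -\mathrm i$ on the last three steps. The limit is therefore (11) with $H$ replaced by
$$\mathrm i\,H(x,y)\,\big(\bar q(x,y)-\bar q(0,x)-\bar q(0,y)\big).$$
It is negligible, and $H>0$. Apply the observation and let $R\to\infty$. ∎

### 4.3 Recovering the drift

**Lemma 7.** *Let $f$ be continuous on $[0,\infty)^2$. Suppose that its mean over the segment from $(s,0)$ to $(0,t)$ is zero for all $s,t>0$. Then $f=0$. The same holds if its integral over every triangle with vertices $(0,0),(s,0),(0,t)$ is zero.*

*Proof.* Differentiating with respect to a dilation of the triangle reduces the second statement to the first. The first hypothesis gives
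$$\iint\psi(\kappa_1u+\kappa_2v)\,f(u,v)\,du\,dv=0$$
for all $\kappa_1,\kappa_2>0$ and $\psi\in C_c^\infty(\mathbb R)$. Differentiate $m$ times in $\kappa_1$ and $n$ times in $\kappa_2$ at $(1,1)$. Every $\chi\in C_c^\infty(\mathbb R)$ agrees on $[0,\infty)$ with $\psi^{(m+n)}$ for some such $\psi$. So all moments of the compactly supported function $\chi(u+v)f(u,v)$ vanish. It is therefore zero, for every $\chi$. ∎

**Theorem 1.** *Let $b$ and $\tilde b$ be admissible drifts on $\mathbb R^d$. If their stationary alarm processes $S$ have the same finite-dimensional distributions, then $b=\tilde b$ on $\mathbb R^d$.*

*Proof.* We first show that $\beta$ is a gradient and that $q=0$. For $d=1$, every field is a gradient, and $q=0$ by Lemma 5. Let $d\ge2$.

Let $(x,y)$ be a right pair with $y$ on the $i$th axis. By Lemma 6(a) and Stokes' theorem, the function
$$f(u,v)=\sum_jx_j\,(\partial_j\beta_i-\partial_i\beta_j)(ux+vy)$$
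has integral zero over every triangle of Lemma 7. Hence $f=0$. For each $i$, the points $p=x+y$ are dense, and so
$$\sum_jp_j\,(\partial_j\beta_i-\partial_i\beta_j)(p)=0\qquad\text{for all }p\text{ and }i.$$
Formula (2), applied to the field $\beta$ with $y=0$, now shows that $\beta=\nabla\varphi$, where $\varphi(p)=\int_0^1\beta(\theta p)\cdot p\,d\theta$.

Lemma 6(b) therefore applies. It says that
$$f(u,v)=q(ux+vy)-q(ux)-q(vy)$$
has mean zero over every segment of Lemma 7. So $q(x+y)=q(x)+q(y)$ for right pairs. By continuity, this holds whenever $y\in\mathbb Re_i$ and $x_i=0$. Removing one coordinate at a time gives $q(p)=\sum_iq(p_ie_i)$, which is zero by Lemma 5.

It remains to show that $\varphi$ is constant. From $\tilde b=b+\nabla\varphi$ we get
$$0=q=b\cdot\nabla\varphi+\tfrac12|\nabla\varphi|^2+\tfrac12\Delta\varphi=e^{-\varphi}Le^\varphi .$$
Thus $Z_t=e^{\varphi(X(t))}$ is a positive local martingale from every starting point, and $\mathbb E[Z_1\mid X(0)]\le Z_0$. The function $F(z)=1-e^{-z}$ is bounded, increasing and strictly concave on $(0,\infty)$. Hence
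$$\mathbb E[F(Z_1)\mid X(0)]\le F\big(\mathbb E[Z_1\mid X(0)]\big)\le F(Z_0).$$
In the stationary system, both ends have the same expectation. Both inequalities are thus equalities, which forces $Z_1=Z_0$ almost surely. The pair $(X(0),X(1))$ has a positive density, so $\varphi$ is constant and $\beta=0$. ∎

**Corollary 1.** *Consider two systems as in Section 2 whose normalized drifts are admissible. Their alarm processes have the same law if and only if one system is obtained from the other by an increasing smooth change of scale of each variable, taking threshold to threshold. In that case they have the same causal graph.*

*Proof.* If the laws agree, then both systems normalize to the same equation (1) by Theorem 1, and the graph is read from that equation. The converse is immediate. ∎

In particular, the events determine every marginal and conditional independence among the unrecorded values $Y_i(t)$. They also determine the normalized equations that govern the system when some variables are held at their thresholds by intervention.

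## 5 Suppressing short alarms

A common remedy for chattering is a delay timer. Fix $\delta>0$. Let $(r,r')$ be a maximal interval on which $X_i>0$. If $r'-r>\delta$, the log receives a raise event of type $i$ at time $r+\delta$ and a clear event at time $r'$. Otherwise it receives nothing. We call the result the *$\delta$-log*. It has finitely many events in every bounded interval, as in [1].

A *serial episode* consists of types $i_1,\dots,i_n$ and disjoint closed intervals $I_1<\dots<I_n$. It occurs if $X_{i_k}>0$ throughout $I_k$ for every $k$. By stationarity, its probability depends only on the types and on the successive durations and gaps $t_1,\dots,t_{2n-1}$. Call the episode *slow* if all of these exceed $\delta$.

Slow episodes can be read from the $\delta$-log. Indeed, if $t-s>\delta$, then $X_i>0$ on $[s,t]$ exactly when the logged alarm $i$ is on throughout $[s+\delta,t]$.

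**Theorem 2.** *Let $\delta>0$ be arbitrary, and let $b,\tilde b$ be regular. If every slow serial episode has the same probability in both stationary systems, then $b=\tilde b$. In particular, the law of the $\delta$-log determines the drift among regular drifts.*

*Proof.* Let $D$ be $\mathbb R^d$ or a half-space $\{x_i>0\}$, and let $P^D_t$ be the semigroup of $X$ killed on leaving $D$. The probability of a serial episode has the form
$$\int P^{D_1}_{t_1}\cdots P^{D_{2n-1}}_{t_{2n-1}}1\;d\mu. \tag{12}$$
We show that (12) is real analytic on $(0,\infty)^{2n-1}$.

Let $B_\gamma$ be the space of measurable functions with $\|f\|_\gamma=\sup e^{-\gamma|x|^2}|f(x)|<\infty$. It suffices to prove the following claim: for all $t_0,\gamma_1>0$ there is $\gamma>0$ such that $P^D_t$ extends holomorphically near $t_0$, as an operator from $B_\gamma$ to $B_{\gamma_1}$. We can then apply the claim to the factors of (12) from left to right, starting with $\gamma_1=\gamma_0$.

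Gronwall's inequality gives
$$|X(t)|\le\Big(|X(0)|+C_0t_0+\sup_{s\le t_0}|W(s)|\Big)e^{C_0t_0},\qquad t\le t_0.$$
So there is $\gamma_2>0$ such that $P^D_t$ is bounded from $B_{\gamma_2}$ to $B_{\gamma_1}$ for all $0\le t\le t_0$.

Let $G_z$ be the Brownian semigroup killed on leaving $D$. Its kernel is given by the reflection formula. For $|\arg z|\le\pi/4$ and $x,y\in D$,
$$|G_z(x,y)|\le Cg_{2|z|}(x-y),\qquad|\nabla_xG_z(x,y)|\le C|z|^{-1/2}g_{2|z|}(x-y).$$
Consider the Duhamel series
$$\sum_{k\ge0}z^k\int_{\theta_0+\dots+\theta_k=1}G_{\theta_0z}\,(b\cdot\nabla G_{\theta_1z})\cdots(b\cdot\nabla G_{\theta_kz})f\;d\theta, \tag{13}$$
where the integral is over the simplex. Put $Z=1+|x|+\sup_{s\le2|z|}|W(s)|$. The integral of $\prod_{j\ge1}\theta_j^{-1/2}$ over the simplex is $\pi^{k/2}/\Gamma(1+k/2)$. So the $k$th term at $x$ is at most
$$C\|f\|_\gamma\;\mathbb E\Big[\frac{(C|z|^{1/2}Z)^k}{\Gamma(1+k/2)}\,e^{\gamma Z^2}\Big].$$
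Since $\sum_ks^k/\Gamma(1+k/2)\le2e^{s^2}$, the sum is at most $C\|f\|_\gamma\,\mathbb E\,e^{(C|z|+\gamma)Z^2}$.

Hence, for small $\gamma$ and small $\varepsilon<t_0$, the series defines a bounded holomorphic family of operators from $B_\gamma$ to $B_{\gamma_2}$ on the disc $|z-\varepsilon|<\varepsilon/2$. For real $z$ it equals $P^D_z$. This is Duhamel's formula when $b$ has compact support, and it follows in general by cutting off $b$ and using dominated convergence. The factorization $P^D_t=P^D_{t_0-\varepsilon}P^D_{t-t_0+\varepsilon}$ proves the claim.

The functions (12) of the two systems agree on $(\delta,\infty)^{2n-1}$, and therefore on $(0,\infty)^{2n-1}$. Let the durations, and any chosen gaps, tend to zero. Paths are continuous and $P(X_i(s)=0)=0$. So the probabilities
$$P\big(X_{i_1}(s_1)>0,\dots,X_{i_n}(s_n)>0\big),\qquad s_1\le\dots\le s_n,$$
agree. By inclusion–exclusion, the finite-dimensional distributions of $S$ agree, and Theorem 1 applies. ∎

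## 6 Causal structure learning

Fix a positive definite matrix $Q$ and constants $C_0,C_1,C_2,\dots$. Let $\mathcal B$ be the class of smooth drifts such that
$$|b(x)|\le C_0(1+|x|),\qquad x\cdot Qb(x)\le C_0-|x|^2,$$
and such that, for each $m\ge1$, all derivatives of order at most $m$ are bounded by $C_m$ on the ball of radius $m$. By the Arzelà–Ascoli theorem, $\mathcal B$ is compact under locally uniform convergence of all derivatives.

Enumerate the slow serial episodes with rational durations and gaps. Let $l_k$ be the total length of episode $k$ and $\pi_k(b)$ its probability, and put $w_k=2^{-k}/(1+l_k)$. As in [1], we start from the complete graph and remove edges.

---

**Algorithm 1** Learning the graph from threshold events.

Given: the class $\mathcal B$, the delay $\delta$, and the $\delta$-log on $[0,T]$ with the alarm states at time $0$.

1. For each $k$, let $\hat\pi_k$ be $1/T$ times the Lebesgue measure of the set of starting times in $[0,T-l_k]$ at which episode $k$ occurs.
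2. For $\tilde b\in\mathcal B$, put $\Delta_T(\tilde b)=\sum_kw_k\,|\hat\pi_k-\pi_k(\tilde b)|$.
3. Start with all edges $j\to i$, $j\ne i$. Remove $j\to i$ if some $\tilde b\in\mathcal B$ with $\partial_j\tilde b_i\equiv0$ has $\Delta_T(\tilde b)\le T^{-1/4}$.

---

**Theorem 3.** *For every $b\in\mathcal B$ and $\delta>0$, Algorithm 1 applied to the stationary system returns the causal graph of $b$ with probability tending to one as $T\to\infty$.*

*Proof.* For small $\gamma>0$, the function $\Psi=e^{\gamma x\cdot Qx}$ satisfies $L\Psi\le C-\Psi$, uniformly over $\mathcal B$. So every drift in $\mathcal B$ is regular, with $\int\Psi\,d\mu\le C$. Since the transition density is positive and continuous, the Foster–Lyapunov criterion [19] also gives
$$\|P_t(x,\cdot)-\mu\|_{\mathrm{TV}}\le C\,\Psi(x)\,e^{-ct}.$$
The indicators of episode $k$ at two starting times that are $s>l_k$ apart thus have covariance at most $Ce^{-c(s-l_k)}$ in absolute value. So $\hat\pi_k$ has variance at most $C(1+l_k)/T$, and its bias is at most $l_k/T$. It follows that $\mathbb E\,\Delta_T(b)\le CT^{-1/2}$ for $T\ge1$. Hence $\Delta_T(b)\le T^{-1/4}$ with probability tending to one. On this event, every absent edge is removed.

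Each $\pi_k$ is continuous on $\mathcal B$. To see this, let $b_n\to b_\infty$ in $\mathcal B$. The uniform moment and growth bounds make the stationary path laws tight. Every limit is a stationary solution for $b_\infty$, and that solution is unique in law. The boundary of an episode has probability zero, because the minimum of a Brownian coordinate over an interval has no atom.

Now let $j\to i$ be an edge of $b$. The drifts in $\mathcal B$ with $\partial_j\tilde b_i\equiv0$ form a compact set that does not contain $b$. On this set, $\sum_kw_k|\pi_k(b)-\pi_k(\tilde b)|$ is continuous, and it is positive by Theorem 2. It is therefore at least some $\epsilon>0$. If $\Delta_T(b)\le T^{-1/4}<\epsilon/2$, then $\Delta_T(\tilde b)>T^{-1/4}$ on the whole set, and the edge is kept. ∎

## 7 Examples and limitations

**All event streams may be needed together.** Let $d\ge2$, and take
$$b_i=-x_i\quad(i<d),\qquad b_d=-x_d\pm\prod_{i<d}\tanh x_i .$$
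Both choices of sign are regular. For any $j<d$, reflecting $X_j$ turns one system into the other and changes no other alarm. The first $d-1$ alarms also have the same law in both systems. So no proper subset of the alarms distinguishes the two mechanisms, although the full log does. Tests that involve a bounded number of event types cannot recover the mechanisms in every dimension.

**Some restriction on the noise is necessary.** Let $d=2$ and $b(x)=-x$, so that the graph is empty. Put $Y_1=X_1$ and $Y_2=X_2e^{X_1}$, with thresholds at $0$. The alarms are unchanged, but
$$dY_2=-Y_2\big(\tfrac12+Y_1\big)\,dt+Y_2\,dW_1+e^{Y_1}\,dW_2 .$$
If arbitrary noise matrices are allowed, the events therefore do not determine the graph. We leave open the intermediate case of constant correlations between the noises, and the case of variables without an alarm.

**The results are not quantitative.** The proofs use analytic continuation, and they give no useful bound on the length of the log that is needed. Algorithm 1 searches an infinite-dimensional class. It establishes consistency, and we make no claim that it is efficient.

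## 8 Conclusions

We studied events that mark threshold crossings of unrecorded variables, where the order of two events need not be the order of cause and effect. For stationary diffusions with independent noise and an admissible smooth drift, one alarm per variable determines all mechanisms up to the scale of each variable. It thus determines the causal graph, with its cycles and without faithfulness. For regular drifts, the alarms that last longer than any fixed duration already contain this information, and within the class $\mathcal B$ the graph can be learned consistently from a single event sequence.
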